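\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\operatorname{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\JCDS}{\textsc{JCDS}}
\newcommand{\JWDS}{\textsc{JWDS}}

\begin{document}

\title{Jaccard-constrained dense subgraph discovery is approximation resistant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Jaccard-constrained dense subgraphs are approximation resistant}
\institute{}
\maketitle

\begin{abstract}
A network observed in $k$ snapshots can be summarized by one dense subgraph per snapshot, subject to every two subgraphs having Jaccard index at least $\alpha$. The total density can be maximized in polynomial time for $\alpha = 0$ and for $\alpha = 1$. Assuming the Satisfiability Hypothesis, we determine the best polynomial-time approximation ratio for every fixed $k$ and every $\alpha$ in between. It is attained by the densest common subgraph, which ignores $\alpha$, and for $\alpha \ge 1/2$ it equals $((1-\alpha)k + \alpha(3-\alpha))/(1+\alpha)$. The densest common subgraph remains optimal when only the snapshots within a window are constrained, and even against algorithms that may let the Jaccard indices tend to zero. When $k$ is part of the input, we rule out every constant ratio and give an $\bigO(\log n)$-approximation for graphs with $n$ nodes. Finally, when similarity is rewarded instead of required, we show that the best ratio for two snapshots is exactly $17/16$.
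\end{abstract}

\section{Introduction}

The densest subgraph of a single graph can be found in polynomial time~\cite{goldberg}. Two extensions to a sequence of snapshots are just as easy. One can solve each snapshot separately, or one can use the same node set in all of them, which gives the \emph{densest common subgraph}~\cite{semertzidis}. Neither describes a community that persists while its membership changes.

Wickrama Arachchi and Tatti~\cite{wt23,wt24} proposed to control the change with the Jaccard index. They either require all pairwise indices to be at least $\alpha$, or add the indices to the objective as a reward. They proved \textbf{NP}-hardness and designed heuristics. This leaves open how much of the extra density that change makes possible can be found efficiently.

We show that under the constraint the worst-case answer is none of it. We first bound the gain over the densest common subgraph by a quantity that depends only on the Venn diagram of the solution. We call this quantity the \emph{spread}.

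\begin{example}\label{ex:toy}
Let $G_1$ be a triangle on $\{a,b,c\}$, let $G_2$ be a triangle on $\{d,e,f\}$, and let $\alpha = 1/2$. A common node set has total density at most $1$. The sets $S_1 = \{a,b,c\}$ and $S_2 = \{a,\dots,f\}$ have Jaccard index $1/2$ and total density $\frac33 + \frac36 = \frac32$. To compute their spread, charge each node the reciprocal of the size of the smallest set containing it. The charges sum to $3\cdot\frac13 + 3\cdot\frac16 = \frac32$.
\end{example}

The densest common subgraph thus approximates the optimum within the largest spread that the constraints allow. For $\alpha = 1/2$ and $k$ snapshots this ratio is $(2k+5)/6$. Our main result is that no polynomial-time algorithm has a better ratio, for any fixed $k$ and $\alpha$, unless 3SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$. In this sense the problem is \emph{approximation resistant}. The result also covers the windowed constraints suggested as future work in~\cite{wt23}.

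The reduction hides each triangle of Example~\ref{ex:toy} inside a larger graph of nearly the same density. If the input formula is satisfiable, all snapshots have dense subgraphs of the same size, and these can be arranged into any Venn diagram. Otherwise each snapshot is dense only in its own range of sizes. The ranges are far apart, and sets of very different sizes cannot be similar.

The ratio grows linearly in $k$, but we show that it never needs to exceed $\bigO(\log n)$ when all pairs are constrained. We also show that rewards behave much better than constraints: for two snapshots, rounding a linear program gives the ratio $17/16$, and this is optimal.

Section~\ref{sec:prel} defines the problems and states the main theorem. The lower bounds are in Section~\ref{sec:compl} and the algorithms in Section~\ref{sec:alg}. We review earlier work in Section~\ref{sec:related} and list open questions in Section~\ref{sec:concl}.

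\section{Preliminary notation and problem definition}\label{sec:prel}

We are given simple graphs $G_1,\dots,G_k$, $k \ge 2$, on a set $V$ of $n$ nodes. Let $e_i(S)$ be the number of edges of $G_i$ inside $S$, and let $d_i(S) = e_i(S)/\abs{S}$, with $d_i(\emptyset) = 0$. A solution is a sequence $\calS = (S_1,\dots,S_k)$ of nonempty sets, and $d(\calS) = \sum_i d_i(S_i)$. The Jaccard index is $J(S,T) = \abs{S\cap T}/\abs{S\cup T}$. An algorithm has \emph{ratio} $\rho$ if it always achieves at least $\OPT/\rho$. We write $x_+ = \max(x,0)$, use $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and take $\log$ in base $2$.

\begin{problem}[Jaccard Constrained Densest Subgraphs (\JCDS)]
Given the snapshots, a rational $\alpha\in(0,1)$, and a connected graph $F$ on $\{1,\dots,k\}$, maximize $d(\calS)$ subject to $J(S_i,S_j)\ge\alpha$ for every edge $ij$ of $F$.
\end{problem}

The problem of~\cite{wt24} is the case of the complete graph $F = K_k$. Joining $i$ and $j$ when $\abs{i-j}\le w$ gives a window of length $w$.

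\begin{problem}[Jaccard Weighted Densest Subgraphs (\JWDS)~\cite{wt23}]
Given the snapshots and $\lambda\ge0$, maximize $q(\calS) = d(\calS) + \lambda\sum_{i<j}J(S_i,S_j)$.
\end{problem}

The densest common subgraph (DCS) is a set $S$ maximizing $\sum_i d_i(S)$. It is a densest subgraph of the sum of the snapshots, so it can be found in polynomial time~\cite{goldberg,semertzidis}. The solution $(S,\dots,S)$ is always feasible.

The \emph{spread} of a sequence $\calT = (T_1,\dots,T_k)$ of finite nonempty sets is
\[
  \sigma(\calT) = \sum_{v\in T_1\cup\dots\cup T_k}\frac{1}{\min\{\abs{T_i} : v\in T_i\}}\quad.
\]
In information theory this is the Shtarkov sum~\cite{shtarkov} of the uniform distributions on the sets. Let $R(F,\alpha)$ be the supremum of $\sigma(\calT)$ over all $\calT$ with $J(T_i,T_j)\ge\alpha$ on the edges of $F$. This number does not depend on the snapshots.

Our hardness results assume the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{sh}, in the following equivalent form~\cite{mit}: for every $\gamma>0$, 3SAT with $m$ clauses cannot be decided in time $2^{\bigO(m^{1-\gamma})}$. It is called Almost-ETH in~\cite{manurangsi}, and it is unaffected by the recent refutation of the Exponential Time Hypothesis~\cite{mit}.

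\begin{theorem}\label{thm:main}
Fix $k$, $F$, and $\alpha$. The DCS approximates \JCDS{} with ratio $R(F,\alpha)$. Assuming SH, no polynomial-time algorithm has a smaller constant ratio, even if its output only needs Jaccard indices of at least $2^{-(\log n)^{0.9}}$ on the edges of $F$.
\end{theorem}

The two halves are Propositions~\ref{prop:dcs} and~\ref{prop:hard}. First we evaluate the ratio.

\begin{proposition}\label{prop:R}
If $F$ is a path, then $R(F,\alpha) = 1+(k-1)(1-\alpha)$. Moreover,
\[
  R(K_k,\alpha) = 1+(k-1)\frac{1-\alpha}{1+\alpha}+\frac{\alpha\theta}{1+\alpha},
  \quad\text{where}\quad 1-\alpha\le\theta\le\ln\frac1\alpha\quad,
\]
and $\theta = 1-\alpha$ whenever $\alpha\ge1/2$ or $k\le3$.
\end{proposition}

\begin{proof}
Let $p_i$ be the uniform distribution on $T_i$, so that $\sigma = \sum_v\max_i p_i(v)$. We have
\begin{equation}\label{eq:tv}
  \sum_v (p_i(v)-p_j(v))_+ = 1-\frac{\abs{T_i\cap T_j}}{\max(\abs{T_i},\abs{T_j})}\le 1-J(T_i,T_j)\quad.
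\end{equation}
For the path $1,\dots,k$ the upper bound follows from $\max_i p_i\le p_1+\sum_{i\ge2}(p_i-p_{i-1})_+$. It is attained by nested sets with $\abs{T_{i-1}} = \alpha\abs{T_i}$.

Now let $F = K_k$ and $\beta = \alpha/(1+\alpha)$. Sort the sets by size and rescale all cardinalities so that the sizes are $s_1\le\dots\le s_k = 1$. The constraints read $\abs{T_i\cap T_j}\ge\beta(s_i+s_j)$, and they imply $s_1\ge\alpha$. For $j\ge2$, let $o_j = \abs{T_j\cap(T_1\cup\dots\cup T_{j-1})}$ and define $u_j$ by $o_j = \beta(2s_j-u_j)$. Then
\[
  \sigma = k-\sum_{j\ge2}\frac{o_j}{s_j} = 1+(k-1)\frac{1-\alpha}{1+\alpha}+\beta\Theta,
  \quad\text{where}\quad \Theta = \sum_{j\ge2}\frac{u_j}{s_j}\quad.
\]
For the lower bound, let $T_2,\dots,T_k$ have size $1$ and be disjoint outside a common core of size $2\beta$. Let $T_1$ be a subset of the core of size $\alpha$. This is feasible, $u_2 = 1-\alpha$, and all other $u_j$ vanish.

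For the upper bound, $o_j\ge\abs{T_j\cap T_{j-1}}$ gives $u_j\le s_j-s_{j-1}$. Hence $\Theta\le\sum_j\ln(s_j/s_{j-1})\le\ln(1/\alpha)$. For $2\le i<j$ we also have $o_j\ge\abs{T_j\cap T_{i-1}}+\abs{T_j\cap T_i}-o_i$, which gives $u_i+u_j\le s_i-s_{i-1}$.

If no $u_j$ is positive, then $\Theta \le 0$. Otherwise let $v_1,\dots,v_r$ be the positive $u_j$ in order, let $v_{r+1} = 0$, and let $s$ be the size of the set that corresponds to $v_1$. Then $v_1+v_2\le s-\alpha$ and $\sum_{t=2}^r(v_t+v_{t+1})\le1-s$. If $k\le3$, then $r\le2$ and $\Theta\le(s-\alpha)/s\le1-\alpha$. If $\alpha\ge1/2$, then
\[
  \Theta\le\frac{s-\alpha+(1-s)/2}{s} = \frac12+\frac{1/2-\alpha}{s}\le1-\alpha\quad.
\]
\qed
\end{proof}

\section{Computational complexity}\label{sec:compl}

We describe our instances by weighted templates. We first show how to turn a template into simple graphs, then build the templates with separated size ranges, and finally derive the lower bounds.

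A \emph{template} consists of classes $v$ with masses $\mu_v>0$ and, for each snapshot $i$, weights $\omega^i_{uv}\ge0$ on unordered pairs of distinct classes. A \emph{profile} $z$ assigns a number $z_v\in[0,1]$ to each class. We write
\[
  \abs{z} = \sum_v\mu_vz_v,\quad e_i(z) = \sum_{uv}\omega^i_{uv}z_uz_v,\quad d_i(z) = \frac{e_i(z)}{\abs z},\quad J(z,z') = \frac{\abs{z\wedge z'}}{\abs{z\vee z'}}\quad.
\]
A template has \emph{size} $N$ if it has at most $N$ classes and all masses and weights are multiples of $1/N$ that are at most $N$. Every multiple of a size is also a size.

\begin{lemma}\label{lem:realize}
Given a template of sufficiently large size $N$, we can construct in time $kN^{\bigO(1)}$ simple graphs $G_1,\dots,G_k$ on a union of disjoint blocks $V_v$, with $\abs{V_v} = N^{12}\mu_v$, such that the following holds. If a nonempty set $S$ has profile $z_v = \abs{S\cap V_v}/\abs{V_v}$, then $\abs{N^{-9}d_i(S)-d_i(z)}\le1/N$.
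\end{lemma}

\begin{proof}
Take a prime $p\in[N^{13},2N^{13}]$ and label the nodes of each block by distinct residues modulo $p$. Let $\rho = \omega^i_{uv}/(N^3\mu_u\mu_v)\le1$. In $G_i$, join $a\in V_u$ and $b\in V_v$ if $(ab\bmod p)<\lfloor\rho p\rfloor$.

We count the edges between $A\subseteq V_u$ and $B\subseteq V_v$ with a standard exponential sum. Expand the indicator of $\{0,\dots,\lfloor\rho p\rfloor-1\}$ as $\sum_t c_t\zeta^{tx}$, where $\zeta = e^{2\pi\mathrm{i}/p}$. Then $\abs{c_0-\rho}\le1/p$, and $\abs{c_t}\le1/(2\min(t,p-t))$ for $0<t<p$. For such $t$ the matrix $(\zeta^{tab})_{a,b}$ is $\sqrt p$ times a unitary matrix, so its entries in $A\times B$ sum to at most $\sqrt{p\abs A\abs B}$ in absolute value. Hence the number of edges differs from $\rho\abs A\abs B$ by at most $(2+\ln p)\sqrt{p\abs A\abs B}$.

Summing over the pairs of blocks gives
\[
  \abs{e_i(S)-N^{21}e_i(z)}\le(2+\ln p)\sqrt p\,N\abs S\le N^8\abs S\quad.
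\]
Divide by $N^9\abs S$ and use $\abs S = N^{12}\abs z$.
\qed
\end{proof}

Note that $n\le N^{14}$. Also, $J(S,S')\le J(z,z')$ for sets with profiles $z$ and $z'$, with equality for unions of blocks.

Our source of hardness is the following graph $M_\ell$, defined for a 3CNF formula $\varphi$. Its vertices are all assignments to $\ell$ of the variables, viewed as sets of $\ell$ literals. Two vertices are adjacent if they are consistent and their union satisfies every clause whose variables it all assigns. We use Dinur's PCP theorem~\cite{dinur} combined with a theorem of Manurangsi.

\begin{lemma}[{\cite[Theorems 6 and 7]{manurangsi}}]\label{lem:man}
There are a constant $\delta>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to equisatisfiable 3CNF formulas $\varphi$ with $\nu\le m^{1+o(1)}$ variables, with the following property. If $\varphi$ is unsatisfiable and $\nu^{3/4}/\delta\le\ell\le\nu/2$, then among any $\binom\nu\ell$ vertices of $M_\ell$ at most a $2^{-\delta\ell^4/\nu^3}$ fraction of the pairs are adjacent.
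\end{lemma}

We may assume that $\nu$ is large, since otherwise $\varphi$ can be solved directly. The next lemma is the core of the reduction.

\begin{lemma}\label{lem:gadget}
Fix $k$ and a rational $\eps\in(0,1)$. For some $\gamma>0$ we can construct from $\varphi$, in time $2^{\bigO(m^{1-\gamma})}$, a template of size $N = 2^{\bigO(m^{1-\gamma})}$ whose $j$th snapshot $H_j$ is bipartite between $X_j$ and $Y_j$. These $2k$ sets of classes are disjoint, and there are numbers $a_j$ and $b_j$ such that:
\begin{enumerate}
\item[(a)] The weights at each $x\in X_j$ sum to $\mu_x$, and $X_j$ has mass at most $\eps b_j$. In particular, $e_j(z)\le\sum_{x\in X_j}\mu_xz_x\le\min(\abs z,\eps b_j)$.
\item[(b)] If $\varphi$ is satisfiable, then some $X_j^*\subseteq X_j$ of mass $1$ has all its neighbors in a set $Y_j^*\subseteq Y_j$ of mass $\eps$.
\item[(c)] If $\varphi$ is unsatisfiable, then $e_j(z)\le3\eps\abs z$ whenever $\abs z\le a_j$.
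\item[(d)] $a_j\ge2^{(\log N)^{0.95}}b_i$ for all $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_j = 5^{-j}/4$ and $\ell_j = \lceil\nu^{1-\gamma_j}\rceil$. We build $H_j$ from $M_\ell$ with $\ell = \ell_j$. Put
\[
  K = \binom\nu\ell,\qquad g = 2^{\delta\ell^4/\nu^3},\qquad a_j = \eps^2g^{1/3},\qquad b_j = 4^\ell/\eps\quad.
\]
Since $\ell\ge\nu^{0.95}$, we have $g\ge2^{\delta\nu^{0.8}}$.

\emph{Construction.}
Let $c$ be the most frequent intersection size among the $K^2$ ordered pairs of $\ell$-sets of variables. At least $K^2/(\ell+1)>K$ pairs have this intersection size, so $u = \ell-c\ge1$. Let $L$ be the number of pairs $(C,A)$ of disjoint variable sets with $\abs C = c$ and $\abs A = 2u$, and let $D = \binom{2u}u$. There are exactly $LD$ ordered pairs of $\ell$-sets with intersection size $c$, and so
\begin{equation}\label{eq:LD}
  LD\ge K^2/\nu\quad.
\end{equation}

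Let $Y_j$ consist of the vertices of $M_\ell$, each of mass $\eps/K$. Let $X_j$ consist of the triples $(C,A,\pi)$, each of mass $1/L$, where $\pi$ is an assignment to $C\cup A$ that satisfies all clauses inside $C\cup A$. Join $(C,A,\pi)$, with weight $1/(LD)$, to the restriction $\pi_B$ of $\pi$ to $C\cup B$, for each of the $D$ sets $B\subseteq A$ of size $u$.

There are at most $4^\ell L$ triples, which proves (a). The restrictions of a satisfying assignment give $L$ triples and $K$ vertices, which proves (b). The size and the construction time of the whole template are $2^{\bigO(\ell_k\log\nu)}$, so any positive $\gamma<\gamma_k$ will do, and $\log N\le\nu$. For $i<j$ we have $1-4\gamma_j>1-\gamma_i$. Thus $\ell_j^4/\nu^3$ exceeds $\ell_i$ by a power of $\nu$, and $a_j/b_i\ge2^{\ell_i}\ge2^{\nu^{0.95}}$. This proves (d).

\emph{Small sets have few heavy neighbors.}
Assume that $\varphi$ is unsatisfiable. Given $T\subseteq Y_j$, call a triple \emph{heavy} if at least $\eps D$ of its neighbors lie in $T$. Let $h$ be the number of heavy triples. We claim that
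\begin{equation}\label{eq:heavy}
  \abs T\le g^{1/3}K\quad\text{implies}\quad \frac hL\le g^{-1/3}\,\frac{\abs T}K\quad.
\end{equation}

The neighbors $\pi_B$ and $\pi_{A\setminus B}$ of a triple are adjacent in $M_\ell$, but a heavy triple need not have any such pair in $T$. We therefore enlarge $T$. Let $t = \nu^{2/3}$, and let $W$ contain the vertices whose symmetric difference with some member of $T$ has at most $t$ literals. By the lower bound on $g$,
\begin{equation}\label{eq:W}
  \abs W\le(2\nu+1)^t\abs T\le g^{1/6}\abs T/(2\nu)\le\sqrt g\,K\quad.
\end{equation}

We use a standard consequence of the bounded differences inequality~\cite{mcdiarmid}: if $\calB,\calB'\subseteq\{0,1\}^r$ are at Hamming distance at least $t$, then $\abs{\calB}\abs{\calB'}\le4^re^{-t^2/r}$. Fix a heavy triple and take $r = 2u\le\nu$. Let $\calB = \{B : \pi_B\in T\}$ and $\calB' = \{B : \pi_B\notin W\}$. These families are at distance more than $t$. Since $\abs\calB\ge\eps D$ and $D\ge2^r/(r+1)$, we get
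\[
  \abs{\calB'}\le\eps^{-1}(\nu+1)^2e^{-\nu^{1/3}}D\le D/4\quad.
\]
Hence both $\pi_B$ and $\pi_{A\setminus B}$ lie in $W$ for at least $D/2$ sets $B$. The ordered pair $(\pi_B,\pi_{A\setminus B})$ determines $C$, $A$, $\pi$, and $B$. Thus $W$ contains at least $hD/2$ ordered adjacent pairs.

On the other hand, $W$ contains at most $\abs WK/\sqrt g$ ordered adjacent pairs. Indeed, if $\abs W\ge K$, then averaging Lemma~\ref{lem:man} over the $K$-subsets of $W$ bounds their number by $\abs W^2/g$, and Eq.~\ref{eq:W} applies. If $\abs W<K$, then extending $W$ to $K$ vertices bounds their number by $\min(\abs W^2,K^2/g)$, which is at most the geometric mean of the two terms. Eqs.~\ref{eq:LD} and~\ref{eq:W} now give
\[
  \frac hL\le\frac{2\abs WK}{\sqrt g\,LD}\le\frac{2\nu\abs W}{\sqrt g\,K}\le g^{-1/3}\frac{\abs T}K\quad,
\]
which is Eq.~\ref{eq:heavy}.

\emph{Proof of (c).}
Let $\abs z\le a_j$ and $T = \{y\in Y_j : z_y\ge\eps\}$. Then $\abs T/K\le\abs z/\eps^2\le g^{1/3}$. By Eq.~\ref{eq:heavy}, the heavy triples contribute at most $h/L\le g^{-1/3}\abs z/\eps^2\le\eps\abs z$ to $e_j(z)$. For any other triple $x$, the average of $z$ over its neighbors is at most $2\eps$, so $x$ contributes at most $2\eps\mu_xz_x$. The total is at most $3\eps\abs z$.
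\qed
\end{proof}

\begin{proposition}\label{prop:hard}
Assume SH, and fix $k$, $F$, $\alpha$, and $\rho<R(F,\alpha)$. No polynomial-time algorithm has ratio $\rho$ for \JCDS, even if its output only needs Jaccard indices of at least $2^{-(\log n)^{0.9}}$ on the edges of $F$.
\end{proposition}

\begin{proof}
Fix a feasible sequence $\calT$ with $\sigma(\calT)>\rho$, and let $\Omega = \bigcup_iT_i$. Assign each element of $\Omega$ to a smallest set containing it, and let $\Omega_i$ be the elements assigned to $T_i$. Then $\sigma(\calT) = \sum_i\abs{\Omega_i}/\abs{T_i}$, so we can choose $\eps$ with
\begin{equation}\label{eq:eps}
  \sum_i\frac{\abs{\Omega_i}}{\abs{T_i}+k\eps\abs\Omega}-k\eps>\rho\,(1+4k\eps)\quad.
\end{equation}
Apply Lemma~\ref{lem:gadget} to get a template of size $N_0$. Then apply Lemma~\ref{lem:realize} with $N = \abs\Omega N_0$. We may assume that $1/N\le\eps$. We measure the densities of node sets in units of $N^9$.

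Suppose that $\varphi$ is satisfiable. Cut each block $V_x$, $x\in X_j^*$, into $\abs\Omega$ equal parts indexed by $\Omega$. For $w\in\Omega_j$, let $B_w$ be the union of the parts with index $w$ over all $x\in X_j^*$. The sets $B_w$, $w\in\Omega$, are disjoint and have $N^{12}/\abs\Omega$ nodes each. Let $S_i$ consist of the sets $B_w$ with $w\in T_i$, together with all blocks of $Y_1^*\cup\dots\cup Y_k^*$.

Adding common nodes cannot decrease a Jaccard index, so $J(S_i,S_j)\ge J(T_i,T_j)$ and $\calS$ is feasible. The profile $z$ of $S_i$ has $\abs z = \abs{T_i}/\abs\Omega+k\eps$. By (a) and (b), it has $e_i(z) = \abs{\Omega_i}/\abs\Omega$. Hence $\OPT$ is at least the left side of Eq.~\ref{eq:eps}, and an algorithm with ratio $\rho$ returns a value above $1+4k\eps$.

Suppose that $\varphi$ is unsatisfiable, and let $z^1,\dots,z^k$ be the profiles of the output. The Jaccard index of two sets is at most the smaller size divided by the larger. As $F$ is connected, for all $i$ and $j$ we have
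\[
  \abs{z^j}/\abs{z^i}\le2^{(k-1)(14\log N)^{0.9}}<2^{(\log N_0)^{0.95}}\quad.
\]
By (a) and (c), $d_j(z^j)>3\eps$ implies $a_j<\abs{z^j}<b_j$. By (d), this happens for at most one $j$, and that density is at most $1$ by (a). The value of the output is therefore at most $1+3k\eps+k/N\le1+4k\eps$.

The algorithm would thus decide 3SAT in time $2^{\bigO(m^{1-\gamma})}$, contradicting SH.
\qed
\end{proof}

Since $R(K_k,\alpha)$ tends to infinity with $k$, we obtain the following.

\begin{corollary}\label{cor:const}
Assume SH and fix $\alpha$. If $k$ is part of the input, then \JCDS{} with $F = K_k$ has no polynomial-time algorithm with a constant ratio.
\end{corollary}

The same templates give a lower bound for the weighted problem.

\begin{proposition}\label{prop:softhard}
Assuming SH, no polynomial-time algorithm for \JWDS{} with two snapshots has a constant ratio below $17/16$.
\end{proposition}

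\begin{proof}
Apply Lemma~\ref{lem:gadget} with $k = 2$. Replace $X_j$ by two copies: $C_j$ with the original masses, and $P_j$ with doubled masses. Snapshot $j$ of the new template consists of
\begin{itemize}
\item a copy of $H_j$ between $P_j$ and $Y_j$, with the weights multiplied by $2$;
\item a copy of $H_{3-j}$ between $C_{3-j}$ and $Y_{3-j}$, with the weights multiplied by $3/4$;
\item for each $x\in X_j$, a \emph{link} of weight $\mu_x$ between the two copies of $x$.
\end{itemize}
Apply Lemma~\ref{lem:realize} and set $\lambda = \frac34N^9$. Up to scaling and an error of $2/N$, the score of a solution with profiles $z^1,z^2$ is at most $d_1(z^1)+d_2(z^2)+\frac34J(z^1,z^2)$, with equality for unions of blocks.

If $\varphi$ is satisfiable, let $z^j$ be the indicator of $C_1^*\cup C_2^*\cup P_j^*\cup Y_1^*\cup Y_2^*$, where $C_j^*$ and $P_j^*$ are the copies of $X_j^*$. Then $\abs{z^j} = 4+2\eps$, $e_j(z^j) = 2+\frac34+1$, and $J(z^1,z^2)\ge\frac13$. The score is at least $2\cdot\frac{15}{16}+\frac14-\bigO(\eps) = \frac{17}8-\bigO(\eps)$.

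Suppose that $\varphi$ is unsatisfiable. We show that every score is at most $2+\bigO(\eps)$. By (a), the three parts of snapshot $j$ contribute at most the mass of $z^j$ on $P_j$, $C_{3-j}$, and $C_j$, respectively. So $d_j(z^j)\le1$, and we may assume that $J(z^1,z^2)\ge\eps$. Then $\abs{z^1}$ and $\abs{z^2}$ are either both at most $a_2$ or both at least $\eps a_2\ge b_1$. In the first case, deleting the copies of $H_2$ costs $\bigO(\eps)$ by (c). In the second, deleting the copies of $H_1$ costs $\bigO(\eps)$ by (a). The rest of the argument is symmetric, so assume that the copies of $H_2$ are deleted.

A link between $c\in C_j$ and $p\in P_j$ contributes $\mu_cz_cz_p\le\frac12\mu_cz_c+\frac14\mu_pz_p$. Hence $e_j(z)\le\sum_v\kappa_j(v)\mu_vz_v$, where $(\kappa_1,\kappa_2)$ equals
\[
  (\tfrac12,\tfrac34)\text{ on }C_1,\quad(\tfrac54,0)\text{ on }P_1,\quad(0,\tfrac12)\text{ on }C_2,\quad(0,\tfrac14)\text{ on }P_2,
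\]
and $(0,0)$ elsewhere. Everywhere $\kappa_1\le\frac54$, $\kappa_2\le\frac34$, and $\kappa_1+\kappa_2\le\frac54$. Therefore
\[
  \bigl(\tfrac54-d_1(z^1)\bigr)+\bigl(\tfrac34-d_2(z^2)\bigr)
  \ge\sum_v\frac{(2-\kappa_1(v)-\kappa_2(v))\,\mu_v\min(z^1_v,z^2_v)}{\abs{z^1\vee z^2}}
  \ge\tfrac34J(z^1,z^2),
\]
so the remaining score is at most $2$. A small enough $\eps$ completes the proof.
\qed
\end{proof}

\section{Algorithms}\label{sec:alg}

We start with the upper bound of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:dcs}
Let $d^*$ be the total density of the DCS. Every solution satisfies $d(\calS)\le\sigma(\calS)\,d^*$. In particular, the DCS has ratio $R(F,\alpha)$ for \JCDS.
\end{proposition}

\begin{proof}
For $t>0$, let $U_t$ be the union of the sets $S_i$ with $\abs{S_i}<1/t$. Then
\[
  \sum_i\frac{e_i(S_i)}{\abs{S_i}}\le\int_0^\infty\sum_ie_i(U_t)\,dt\le d^*\int_0^\infty\abs{U_t}\,dt = d^*\sigma(\calS)\quad.
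\]
\qed
\end{proof}

The other two algorithms extend the linear program of Charikar~\cite{charikar}. For $x\in\mathbb R_{\ge0}^V$, write $\abs x = \sum_vx(v)$ and $\hat e_i(x) = \sum_{uv\in E(G_i)}\min(x(u),x(v))$. The \emph{level sets} $X(t) = \{v : x(v)>t\}$, $t\ge0$, are nested, and
\[
  \abs x = \int_0^\infty\abs{X(t)}\,dt,\qquad\hat e_i(x) = \int_0^\infty e_i(X(t))\,dt\quad.
\]
The programs below become linear once a variable is added for each minimum and each positive part.

Our hard instances use a separate range of sizes for every snapshot. There are only $\bigO(\log n)$ essentially different sizes, and Algorithm~\ref{alg:scale} tries them all.

\begin{algorithm}[t]
\caption{\textsc{Scale}, approximates \JCDS{} for $F = K_k$}\label{alg:scale}
maximize $\sum_i\hat e_i(x_i)$ subject to $x_i\ge0$, $\abs{x_i}\le1$, and $\abs{(x_i-x_1)_+}\le1-\alpha$\;
$r_i(t)\leftarrow\abs{X_1(t)}+\abs{X_i(t)\setminus X_1(t)}/(1-\alpha)$\;
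\ForEach{$r = 1,2,4,\dots,2^{\lfloor\log n\rfloor}$}{
  \eIf{$2r>n$}{$S_i^r\leftarrow V$ for every $i$\;}{
    $C\leftarrow$ any $2r$ nodes that include every $X_1(t)$ of size at most $r$\;
    $S_i^r\leftarrow C\cup{}$(the largest $X_i(t)$ with $r_i(t)\le r$), for every $i$\;
  }
}
\Return the densest of the solutions $(S_1^r,\dots,S_k^r)$\;
\end{algorithm}

\begin{proposition}\label{prop:log}
\textsc{Scale} runs in polynomial time and has ratio $12(1+\log n)$, even when $k$ and $\alpha$ are part of the input.
\end{proposition}

\begin{proof}
The algorithm solves one linear program and needs at most $kn+1$ values of $t$. By Eq.~\ref{eq:tv}, the uniform distributions on the optimal sets are feasible for the program. Hence $\sum_i\hat e_i(x_i)\ge\OPT$.

Let $2r\le n$. If $r_i(t)\le r$, then $X_1(t)\subseteq C$ and $\abs{X_i(t)\setminus C}\le(1-\alpha)r$. So $\abs{S_i^r}\le3r$, and
\[
  J(S_i^r,S_j^r)\ge\frac{2r}{2r+2(1-\alpha)r} = \frac1{2-\alpha}\ge\alpha\quad.
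\]
For the last value of $r$, feasibility and the bound $\abs{S_i^r}\le3r$ are immediate.

Fix $i$. Assign each $t$ with $X_i(t)\ne\emptyset$ to the smallest tested $r$ with $r_i(t)\le r$, or to the last $r$ if there is none. Then $X_i(t)\subseteq S_i^r$. Also $r_i(t)>r/2$, where for $r = 1$ we use $r_i(t)\ge\abs{X_i(t)}\ge1$. Since $\int r_i(t)\,dt\le2$, the values assigned to $r$ have measure at most $4/r$. Thus
\[
  \hat e_i(x_i)\le\sum_r\frac4r\,e_i(S_i^r)\le12\sum_rd_i(S_i^r)\quad.
\]
Sum over $i$ and take the best $r$.
\qed
\end{proof}

Many density measures, such as triangle density, have the form $f_i(S)/\abs S$ with $f_i$ monotone and supermodular and $f_i(\emptyset) = 0$~\cite{cqt}. Propositions~\ref{prop:dcs} and~\ref{prop:log} hold for all of them. We only need to replace $\hat e_i$ by the concave Lov\'asz extension $\int f_i(X(t))\,dt$ and use the ellipsoid method. In this generality the logarithm is necessary, with no complexity assumption.

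\begin{proposition}\label{prop:oracle}
Fix $\alpha$ and let $F = K_k$. If monotone supermodular functions $f_i$ are given by value oracles, then every algorithm that makes polynomially many queries has ratio $\Omega(\log n)$, even if it is randomized.
\end{proposition}

\begin{proof}
Let $s = 2^k$, and let $V$ be a disjoint union of sets $V_i$ of sizes $n_i = 2^is$, so that $k = \Theta(\log n)$. Let $P_i$ be a random $s$-subset of $V_i$. Define
\begin{align*}
  f_i(S) &= (2\abs{S\cap V_i}-n_i)_+\ ,\\
  f_i'(S) &= \Bigl(2\abs{S\cap P_i}-\tfrac32s+\bigl(2\abs{S\cap(V_i\setminus P_i)}-n_i+\tfrac32s\bigr)_+\Bigr)_+\ .
\end{align*}
Both are monotone and supermodular, because this class is closed under sums and positive parts. Note that $f_i'(S) = \max(f_i(S),2\abs{S\cap P_i}-\frac32s)$.

Fix $S$. If $\abs{S\cap V_i}\ge5n_i/8$, then $f_i(S)\ge s/2$ and the two functions agree. Otherwise they differ only if $\abs{S\cap P_i}>3s/4$, which has probability at most $e^{-s/32}$ by Hoeffding's inequality. Apply this to the queries and the output of a run on $f$. With probability $1-n^{-\omega(1)}$, the run on $f'$ returns the same solution, with the same value.

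Let $a$ be the smallest set size in this solution, so all sizes are at most $a/\alpha$. Under $f$, snapshot $i$ contributes at most $\min(1,n_i/a)$, and it contributes nothing if $n_i\ge2a/\alpha$. The total is at most $4+\log(1/\alpha)$. Under $f'$, take $S_i = P_i\cup C$ for a common set $C$ of $\lceil2s/(1-\alpha)\rceil$ nodes. This solution is feasible and has value at least $k(1-\alpha)/8$.
\qed
\end{proof}

Finally, Algorithm~\ref{alg:pair} matches the lower bound of Proposition~\ref{prop:softhard}.

\begin{algorithm}[t]
\caption{\textsc{Pair}, approximates \JWDS{} for $k = 2$}\label{alg:pair}
test the DCS and the pair of individually densest subgraphs\;
\ForEach{$1\le n_1,n_2\le n$ and $0\le I\le\min(n_1,n_2)$}{
  maximize $\hat e_1(x_1)/n_1+\hat e_2(x_2)/n_2$ subject to $x_i\ge0$, $\abs{x_i} = n_i$, and $\abs{x_1\wedge x_2}\ge I$\;
  \ForEach{pair $(P,Q) = (X_1(t),X_2(t))$ of nonempty sets}{
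    test $(P,Q)$, $(P\cup Q,Q)$, $(P,P\cup Q)$, and $(P\cup Q,P\cup Q)$\;
  }
}
\Return the tested solution with the highest score\;
\end{algorithm}

\begin{proposition}\label{prop:pair}
\textsc{Pair} solves $\bigO(n^3)$ linear programs and has ratio $17/16$.
\end{proposition}

\begin{proof}
Let $\psi$ be the returned score, and let $d_i^*$ be the maximum density in $G_i$.

Suppose first that $\lambda\ge\max(d_1^*,d_2^*)$. Replace both sets of a solution by their union $U$. Snapshot $i$ loses at most $d_i^*\abs{U\setminus S_i}/\abs U$ in density, while the reward grows by $\lambda\sum_i\abs{U\setminus S_i}/\abs U$. Hence the DCS is optimal.

Otherwise, say $d_1^*>\lambda$. Put $D_1 = d_1^*$ and $D_2 = \psi-d_1^*$. The two solutions tested first give $\psi\ge d_1^*+\max(d_2^*,\lambda)$. So $D_i\ge d_i^*$ and $M_i = D_i-\lambda\ge0$ for both $i$.

\emph{A random level.}
Consider the iteration in which $n_1$, $n_2$, and $I$ are the sizes and the intersection size of the optimal sets. Draw $t$ with density proportional to $\abs{P\cup Q}$, where $P = X_1(t)$ and $Q = X_2(t)$. Define
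\[
  a = \frac{\abs P}{\abs{P\cup Q}},\qquad b = \frac{\abs Q}{\abs{P\cup Q}},\qquad c = a+b-1 = J(P,Q)\quad,
\]
and let $A = \E a$, $B = \E b$, $\delta_1 = D_1-d_1(P)\ge0$, and $\delta_2 = D_2-d_2(Q)\ge0$. Then $\hat e_1(x_1)/n_1 = D_1-\E[a\delta_1]/A$, and similarly for $x_2$. Moreover, $\E c = \abs{x_1\wedge x_2}/\abs{x_1\vee x_2}$ is at least the Jaccard index of the optimal sets. Hence
\begin{equation}\label{eq:gap}
  \OPT-\psi\le\E\,h(a/A,b/B),\quad\text{where}\quad h(r_1,r_2) = \lambda c-r_1\delta_1-r_2\delta_2\quad.
\end{equation}

\emph{What the tested solutions imply.}
Let $m_i = \min(\lambda c,M_i)$. We claim that
\begin{equation}\label{eq:rect}
  h(r_1,r_2)\le(1-r_1)m_1+(1-r_2)m_2\quad\text{on }[a,1]\times[b,1]\quad.
\end{equation}
This is clear if $c = 0$, so assume that $P$ and $Q$ are nonempty. Both sides are affine, so it suffices to check the corners. The four solutions tested for $(P,Q)$ score at most $\psi = D_1+D_2$. Using $d_1(P\cup Q)\ge a\,d_1(P)$ and $d_2(P\cup Q)\ge b\,d_2(Q)$, they give, in order,
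\begin{gather*}
  h(1,1)\le0,\qquad h(a,1)\le(1-a)M_1,\qquad h(1,b)\le(1-b)M_2,\\
  h(a,b)\le(1-a)M_1+(1-b)M_2\quad.
\end{gather*}
Also $h(a,1)\le(1-a)\lambda c+a\,h(1,1)$, so $h(a,1)\le(1-a)m_1$. Likewise $h(1,b)\le(1-b)m_2$. For the corner $(a,b)$, if $m_2 = \lambda c$, use $h(a,b)\le(1-b)\lambda c+b\,h(a,1)$. The case $m_1 = \lambda c$ is symmetric, and the remaining case is the last displayed inequality. This proves Eq.~\ref{eq:rect}.

The function $h$ is nonincreasing in both arguments. Taking $r_1 = \min(1,a/A)$ and $r_2 = \min(1,b/B)$, Eqs.~\ref{eq:gap} and~\ref{eq:rect} give
\begin{equation}\label{eq:two}
  \OPT-\psi\le\E\bigl[m_1(1-a/A)_+\bigr]+\E\bigl[m_2(1-b/B)_+\bigr]\quad.
\end{equation}

\emph{Bounding the two terms.}
Whenever $c<1$, replace $(a,b)$ by $(c,1)$ with probability $(1-a)/(1-c)$, and by $(1,c)$ otherwise. This preserves $c$, $m_1$, $m_2$, and the conditional means of $a$ and $b$. By convexity, the right side of Eq.~\ref{eq:two} does not decrease. The events $a<A$ and $b<B$ are now disjoint, so their probabilities satisfy $w_1+w_2\le1$.

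We show that the $i$th term is at most $M_i/16+\lambda(1+4w_i)/48$. By symmetry take $i = 1$, and assume that $w = w_1>0$. On the event $a<A$ we have $a = c$. Let $p$ be the conditional mean of $c$ on this event, so that $A\le1-w+wp$. The function $c\mapsto\min(\lambda c,M_1)(1-c/A)$ is concave on $[0,A]$, being a minimum of two concave functions. By Jensen's inequality the term is at most
\begin{equation}\label{eq:jensen}
  w\min(\lambda p,M_1)\Bigl(1-\frac pA\Bigr)\le\min(\lambda p,M_1)\,\frac{w(1-w)(1-p)}{1-w+wp}\quad.
\end{equation}

Next, for all $p,w\in[0,1]$,
\begin{equation}\label{eq:poly}
  (1+3p+4w)(1-w+wp)-48w(1-w)p(1-p)\ge0\quad.
\end{equation}
To see this, write the left side as $g_2p^2+g_1p+g_0$, where $g_2 = 3w(17-16w)\ge0$, $g_1 = 52w^2-50w+3$, and $g_0 = (1+4w)(1-w)\ge0$. If $g_1\ge0$, we are done. Otherwise the discriminant
\[
  (2w-1)^2(484w^2-468w+9) = (2w-1)^2(9g_1+16w^2-18w-18)
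\]
is nonpositive.

Write $\min(\lambda p,M_1) = \lambda'p$ with $0\le\lambda'\le\lambda$. By Eq.~\ref{eq:poly}, the bound in Eq.~\ref{eq:jensen} is at most $\lambda'(1+3p+4w)/48\le M_1/16+\lambda(1+4w)/48$, as claimed. Adding the two terms,
\[
  \OPT-\psi\le\frac{M_1+M_2}{16}+\frac{6\lambda}{48} = \frac{D_1+D_2}{16} = \frac\psi{16}\quad.
\]
\qed
\end{proof}

\section{Related work}\label{sec:related}

\textbf{Jaccard-constrained subgraphs:}
\JWDS{} was introduced in~\cite{wt23}, and \JCDS{} appears in the journal version~\cite{wt24}. These are the closest earlier works. They give \textbf{NP}-hardness and heuristics. We know of no published approximation threshold for either problem.

\textbf{Common subgraphs of several graphs:}
Jethava and Beerenwinkel~\cite{jethava} maximize the smallest density of a single node set over the snapshots. Semertzidis et al.~\cite{semertzidis} consider several aggregates, including the sum used here. Charikar, Naamad, and Wu~\cite{cnw} study the approximability of the variants that involve a minimum. In our setting the common subgraph problem is easy, and the hardness comes from allowing the sets to differ.

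\textbf{Size-constrained subgraphs:}
Lemma~\ref{lem:man} is Manurangsi's bound for the densest $k$-subgraph problem~\cite{manurangsi}. The construction closest to Lemma~\ref{lem:gadget} is that of Laekhanukit, Manurangsi, and Trabelsi~\cite{lmt} for the densest at-least-$k$ subgraph problem. They also use a blown-up incidence graph, threshold the partially selected blocks, and rely on large sets diluting a small dense part. The incidence graph of a graph only separates densities by a factor of $2$, and for larger factors they assume a nearly linear gap for the densest $k$-subgraph problem. We obtain an arbitrary factor from SH, and we obtain it in any constant number of disjoint size ranges at once. Enlarging $T$ to $W$ is an instance of the blowing-up method of information theory~\cite{agk}.

\textbf{Other density measures:}
Chekuri, Quanrud, and Torres~\cite{cqt} developed the supermodular view of density for a single set. The hidden random set in Proposition~\ref{prop:oracle} follows the oracle lower bounds of Svitkina and Fleischer~\cite{sf}.

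\section{Concluding remarks}\label{sec:concl}

Assuming SH, the best approximation ratio for \JCDS{} is $R(F,\alpha)$ for every fixed connected constraint graph and every threshold, and the densest common subgraph attains it. With all pairs constrained and $k$ unbounded, the best ratio is superconstant and at most $\bigO(\log n)$. For \JWDS{} with two snapshots it is $17/16$.

Several questions remain. Our logarithmic lower bound concerns supermodular oracles, and for graphs there is a gap between Corollary~\ref{cor:const} and Proposition~\ref{prop:log}. For $\alpha<1/2$ and $k\ge4$, Theorem~\ref{thm:main} is exact, but Proposition~\ref{prop:R} evaluates $R(K_k,\alpha)$ only up to an additive term below $1/e$. We have not determined the best ratio for \JWDS{} with three or more snapshots. Finally, our reductions take subexponential time, so they do not establish \textbf{NP}-hardness at these ratios.

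\begin{thebibliography}{99}

\bibitem{agk} Ahlswede, R., G\'acs, P., K\"orner, J.: Bounds on conditional probabilities with applications in multi-user communication. Z. Wahrscheinlichkeitstheorie verw. Gebiete 34 (1976)

\bibitem{charikar} Charikar, M.: Greedy approximation algorithms for finding dense components in a graph. In: APPROX (2000)

\bibitem{cnw} Charikar, M., Naamad, Y., Wu, J.: On finding dense common subgraphs. arXiv:1802.06361 (2018)

\bibitem{cqt} Chekuri, C., Quanrud, K., Torres, M.R.: Densest subgraph: Supermodularity, iterative peeling, and flow. In: SODA (2022)

\bibitem{dinur} Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)

\bibitem{goldberg} Goldberg, A.V.: Finding a maximum density subgraph. Tech. rep., University of California, Berkeley (1984)

\bibitem{jethava} Jethava, V., Beerenwinkel, N.: Finding dense subgraphs in relational graphs. In: ECML PKDD (2015)

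\bibitem{lmt} Laekhanukit, B., Manurangsi, P., Trabelsi, O.: A note on approximability of densest at-least-$k$-subgraph. arXiv:2605.25464 (2026)

\bibitem{manurangsi} Manurangsi, P.: Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991v3 (2026). Earlier version in STOC (2017)

\bibitem{mcdiarmid} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics (1989)

\bibitem{mit} MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)

\bibitem{semertzidis} Semertzidis, K., Pitoura, E., Terzi, E., Tsaparas, P.: Finding lasting dense subgraphs. Data Mining and Knowledge Discovery 33 (2019)

\bibitem{shtarkov} Shtarkov, Y.M.: Universal sequential coding of single messages. Problems of Information Transmission 23(3) (1987)

\bibitem{sh} Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Mathematical Systems Theory 23 (1990)

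\bibitem{sf} Svitkina, Z., Fleischer, L.: Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Computing 40(6) (2011)

\bibitem{wt23} Wickrama Arachchi, C., Tatti, N.: Jaccard-constrained dense subgraph discovery. arXiv:2308.15936 (2023)

\bibitem{wt24} Wickrama Arachchi, C., Tatti, N.: Jaccard-constrained dense subgraph discovery. Machine Learning 113 (2024)

\end{thebibliography}

\end{document}
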